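# REPAIRING WIDE MODEL MERGES: A WIDTH THRESHOLD AND A $3\sqrt3/8$ LAW FOR GELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed two-layer GELU network and vanishing updates, the best local repair of a merge projects the quadratic task interaction onto the Jacobian range. We ask whether this remains true for wide networks, and locate the scale at which it fails. Consider two low-rank hidden-layer adapters of per-neuron size $\varepsilon$, with orthogonal row spaces, on an incoherent base of width $m$ under Gaussian inputs. When $m\varepsilon^4\to0$, parameter addition is asymptotically optimal among all two-layer networks of width $m$. When $m\varepsilon^4\to\infty$, an explicit repair of bounded rank and unchanged width removes a constant fraction of the squared error, although the Jacobian projection removes a vanishing fraction. For random bases with unit-variance preactivations, the constant is $3\sqrt3/8\approx65\%$. No two-layer network of width $m+o(m)$ removes more, whatever its weights and activations. We also determine the effect of each additional unit of adapter rank: the optimal repair can require readout rank equal to the *product* of the task ranks. For orthonormal hidden weights, we obtain the leading error constant at widths up to $3m$.

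## 1 INTRODUCTION

Task arithmetic merges adapted models by summing their weight updates (Ilharco et al., 2023), often stored in low-rank form (Hu et al., 2022). For a network $f_{W,V}(x)=V\sigma(Wx)$ and hidden-layer updates $\varepsilon P,\varepsilon R$, the functional sum, parameter sum, and merge error are

$$g_\varepsilon=f_{W+\varepsilon P,V}+f_{W+\varepsilon R,V}-f_{W,V},\qquad f_+=f_{W+\varepsilon(P+R),V},\qquad \Delta_\varepsilon=f_+-g_\varepsilon. \tag{1}$$

Anonymous (2026) classified the local repairs of this error for a fixed GELU network as $\varepsilon\downarrow0$. In the generic case, $\Delta_\varepsilon\approx\varepsilon^2h$, and the best local error is asymptotic to $\varepsilon^2d_2$, where $d_2$ is the distance from $h$ to the Jacobian range. Once the summed update fits the rank budget, further rank leaves the error order unchanged.

That analysis makes $\varepsilon$ small after fixing the width. Merging is used on wide networks, with updates that move every neuron appreciably. This raises a question about the order of limits: *does the Jacobian still identify the irreparable error when width and update size vary together?*

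It does not. The interaction has a *shared* part, which depends only on the few input directions read by the adapters, and a *private* part tied to individual preactivations. For orthogonal adapters, both are nearly orthogonal to the Jacobian range. Once $\varepsilon\gg m^{-1/4}$, however, the network can compute the shared part at negligible cost and subtract it. We prove that this scale cannot be lowered. We also prove that the private part survives every repair with $o(m)$ extra neurons, including repairs with unbounded weights.

**Relation to earlier work.** The target (1), the distance $d_2$, the certificate $\kappa_2$, and the exact three-neuron representation come from Anonymous (2026). The quantitative bounds there differ by a Gram condition number, which grows at least linearly with $m$ in our setting. Our bounds are global and have matching dimension-free constants.

Moniri et al. (2024), following Ba et al. (2022), showed that one large gradient step creates polynomial spikes in a random feature matrix. Their quadratic spike appears at per-neuron step size $m^{-1/4}$, and the same averaging effect drives our construction. Our contribution is its consequence for merging and the converse over all competitors.

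Regression-based merging (Jin et al., 2023) and output-space projection (Evans et al., 2026) optimize within prescribed correction families. The latter obtains an eigenvalue-tail formula for a relaxation that corrects each input separately. Theorem 9 identifies the eigenvalues that a realizable low-rank repair can remove. Morelli and Eckstein (2026) study fusion at intermediate widths. Our lower bounds use the Hermite-tensor description of shallow networks (see Mondelli and Montanari, 2019). Lemma 11 is a self-contained variant of robust identifiability arguments (Bhaskara et al., 2014; Fornasier et al., 2021).

## 2 SETTING AND THE WIDE-NETWORK CLASSIFICATION

Fix $\rho>0$ and let $\sigma(t)=\rho t\,\Phi(\rho t)$ be the exact GELU at preactivation scale $\rho$. Let $x\sim N(0,I_d)$ and $\mathcal H=L^2(N(0,I_d);\mathbb R^k)$. The rows of $W,P,R\in\mathbb R^{m\times d}$ are $w_i^\top,p_i^\top,r_i^\top$, and the columns of $V\in\mathbb R^{k\times m}$ are $v_i$. Let $Y$ be the span of all $p_i,r_i$, with dimension $q$ and orthogonal projection $\Pi_Y$.

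We consider sequences of instances with $m\to\infty$ and $\varepsilon\downarrow0$, at arbitrary relative rates. Put

$$\delta=\varepsilon^2\sqrt m.$$

**Assumption 1 (Incoherent base and low-rank tasks).** There is a constant $B\ge1$ such that:

1. $\|w_i\|=\|v_i\|=1$, and $\|W\|_{\rm op},\|V\|_{\rm op}\le B$;
2. $\max_{i\ne j}|w_i^\top w_j|\to0$, and $[(w_i^\top w_j)^2]_{ij}\succeq I/B$;
3. $q,\|p_i\|,\|r_i\|\le B$, and $\max_i\|\Pi_Yw_i\|\to0$.

Random overcomplete layers, such as those with $m=4d$ and $k=d$, satisfy these conditions in probability (Appendix F). Some results also use average row orthogonality:

$$\mathsf O:\qquad \sum_i(p_i^\top r_i)^2=o(m).$$

This holds whenever the two adapters have orthogonal or asymptotically orthogonal row spaces.

For $\xi\sim N(0,1)$, set $\gamma_\ell=\mathbb E\sigma^{(\ell)}(\xi)$ and $\nu=\operatorname{Var}\sigma''(\xi)$. With $\circ$ denoting the entrywise product, define

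$$u(x)=Px\circ Rx,\qquad K=\mathbb E[uu^\top],\qquad \mathcal E_{\rm sh}=\gamma_2^2\operatorname{tr}(VKV^\top),\qquad \mathcal E_{\rm pr}=\nu\operatorname{tr}K. \tag{2}$$

Here $K_{ii}=\|p_i\|^2\|r_i\|^2+2(p_i^\top r_i)^2$, and $\operatorname{rank}K\le\operatorname{rank}P\cdot\operatorname{rank}R$.

Let $E_n$ be the infimum of $\|f-g_\varepsilon\|_{\mathcal H}$ over all two-layer GELU networks of width at most $n$, with arbitrary weights and biases. Our lower bounds cover a larger class. A *ridge sum of width $n$* is an affine map plus $\sum_{j\le n}\varphi_j(\omega_j^\top x)$, where the $\omega_j$ are unit vectors and the $\varphi_j:\mathbb R\to\mathbb R^k$ are arbitrary Gaussian-square-integrable functions.

**Theorem 1 (Global error constants).** *Under Assumption 1 and $\mathsf O$,*

$$\varepsilon^{-4}\|\Delta_\varepsilon\|_{\mathcal H}^2=\mathcal E_{\rm sh}+\mathcal E_{\rm pr}+o(m),$$

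*and the optimal errors are given by Table 1. Bias-free GELU networks attain the upper bounds. The lower bounds hold for all ridge sums of the stated width.*

**Table 1:** Optimal squared error, up to an additive $o(m)$ after division by $\varepsilon^4$.

| Width $n$ | Update scale | $\varepsilon^{-4}E_n^2$ |
|---|---|---|
| $n=m$ | $m\varepsilon^4\to0$ | $\mathcal E_{\rm sh}+\mathcal E_{\rm pr}$ |
| $m\le n\le m+o(m)$ | $m\varepsilon^4\to\infty$ | $\mathcal E_{\rm pr}$ |
| $m+q(q+1)\le n\le m+o(m)$ | Any | $\mathcal E_{\rm pr}$ |

**Corollary 2 (The $3\sqrt3/8$ law).** *Let $\rho=1$. Draw all $w_i,v_i$ independently and uniformly from their unit spheres, with $m=O(\min\{d,k\})$. Fix tasks of bounded rank and bounded row norms that satisfy $\mathsf O$ and $\operatorname{tr}K=\Omega(m)$. Then, in probability,*

$$\frac{E_m^2}{\|\Delta_\varepsilon\|_{\mathcal H}^2}\longrightarrow\begin{cases}1,&m\varepsilon^4\to0,\\[2pt] 1-\dfrac{3\sqrt3}{8},&m\varepsilon^4\to\infty.\end{cases} \tag{3}$$

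Theorem 1 also evaluates the Jacobian repair. For each fixed instance, that repair gives $E_m\le\varepsilon^2d_2+O(\varepsilon^3)$. Choosing $\varepsilon$ sufficiently small for each $m$ and applying the first row yields $d_2^2=\|h\|_{\mathcal H}^2-o(m)$. The whole improvement in (3) is therefore invisible to the Jacobian projection.

## 3 WHY THE SHARED ERROR CAN BE REMOVED, AND WHY THE PRIVATE ERROR CANNOT

Asymptotic notation for functions refers to the $\mathcal H$ norm. For tensors it refers to the Frobenius norm.

### 3.1 Splitting the interaction

Write $h=V[\sigma''(Wx)\circ u]=h_0+h_1$, where

$$h_0=\gamma_2Vu,\qquad h_1=V[(\sigma''(Wx)-\gamma_2)\circ u].$$

The shared part $h_0$ is a vector-valued quadratic form on $Y$, and $\|h_0\|_{\mathcal H}^2=\mathcal E_{\rm sh}=O(m)$.

**Lemma 3 (Shared and private errors).** *Under Assumption 1, $\Delta_\varepsilon=\varepsilon^2h+O(\varepsilon\delta)$. For every orthogonal projection $\Pi$ of bounded rank on $\mathbb R^k$, we have $\Pi h_1=O(1)$ and*

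$$\|h-\Pi h_0\|_{\mathcal H}^2=\mathcal E_{\rm pr}+\|\Pi^\perp h_0\|_{\mathcal H}^2+o(m). \tag{4}$$

The proof is in Appendix B. In particular, $\Delta_\varepsilon=O(\delta)$.

### 3.2 A repair without new neurons

**Proposition 4 (Subtracting a shared quadratic).** *Under Assumption 1, let $\psi$ be an $\mathbb R^k$-valued quadratic form in $\Pi_Yx$ with $\psi=O(\sqrt m)$.*

*(a) A bias-free GELU network of width $m+q(q+1)$ realizes $f_+-\varepsilon^2\psi+o(\delta)$.*

*(b) If $\delta\to\infty$, so does a network $f_{W',V'}$ of width $m$. The rows of $W'-W$ lie in $Y$, the columns of $V'-V$ lie in the span of the values of $\psi$, and all these rows and columns tend to zero uniformly.*

*Proof.* Take an orthonormal basis $(e_a)$ of $Y$. Let $\theta_l$ range over the $q(q+1)/2$ vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$. Polarization gives $\psi=\sum_lc_l(\theta_l^\top x)^2$, where each $c_l$ has norm $O(\sqrt m)$ and lies in the span of the values of $\psi$. Part (a) follows by letting $\tau\to0$ in

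$$\sigma(\tau t)+\sigma(-\tau t)=\sigma''(0)\tau^2t^2+O(\tau^4t^4),\qquad \sigma''(0)\ne0.$$

For (b), set $N=\lceil\delta^{3/2}\rceil=o(m)$ and $\tau=N^{-1/8}$. Choose disjoint groups $I_{l,s}$ of $N$ neurons, for $s\in\{-1,0,1\}$. Set $w_i'=w_i+s\tau\theta_l$ on $I_{l,s}$, and use the summed weights elsewhere. Then $V\sigma(W'x)-f_+=O(\sqrt N)=o(\delta)$.

Let $\bar\sigma(t)=\mathbb E\sigma(\xi+t)$. By the averaging estimate (14) in Appendix A, the mean activation of group $I_{l,s}$ is

$$\alpha_{l,s}(x)=\bar\sigma(s\tau\theta_l^\top x)+O(N^{-1/2}).$$

Since $\bar\sigma''(0)=\gamma_2\ne0$,

$$\frac{\alpha_{l,1}+\alpha_{l,-1}-2\alpha_{l,0}}{\gamma_2\tau^2}=(\theta_l^\top x)^2+O(\tau^2+\tau^{-2}N^{-1/2}).$$

The error is $O(N^{-1/4})$. The left side equals $\zeta_l^\top\sigma(W'x)$ for a vector $\zeta_l$ with entries $O(N^{-3/4})$. Take $V'=V-\varepsilon^2\sum_lc_l\zeta_l^\top$. The resulting function is $f_+-\varepsilon^2\psi+o(\delta)$, and each readout column moves by $O(\delta N^{-3/4})=O(\delta^{-1/8})$. ∎

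The construction uses no calibration data.

### 3.3 A lower bound for arbitrary competitors

Let $T_\ell F=\mathbb E[F(x)\otimes\mathrm{He}_\ell(x)]$ be the $\ell$th Hermite tensor of $F\in\mathcal H$. It is symmetric in its $\ell$ input slots, and equals $\mathbb E\nabla^\ell F$ for smooth $F$ with polynomially bounded derivatives. Parseval's identity is $\|F\|_{\mathcal H}^2=\sum_\ell\|T_\ell F\|_F^2/\ell!$.

For $\ell\ge2$, a ridge sum has $T_\ell f=\sum_{j\le n}c_{j\ell}\otimes\omega_j^{\otimes\ell}$. Every matrix flattening of this tensor has rank at most $n$, regardless of the weights and activations.

For even $\ell\ge4$, flatten with the output and input slots $1,2$ as the row index. Define $\mathcal B_\ell F$ by applying $\Pi_Y$ to slots $1,3$ of $T_\ell F$ and $\Pi_Y^\perp$ to the other input slots. Define $\mathcal B_2F$ by applying $\Pi_Y$ to both input slots. The $\binom\ell2$ placements of two $Y$-slots give orthogonal components of equal norm. Hence

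$$\|F\|_{\mathcal H}^2\ge\sum_{\ell=2,4,\dots}\frac{\|\mathcal B_\ell F\|_F^2}{2(\ell-2)!}. \tag{5}$$

Reproducing the base uses almost $m$ units of rank. The next lemma shows that only the remaining rank is available to change $\mathcal B_\ell$.

**Lemma 5 (Remaining rank).** *Let $M,M'$ be sequences of matrices with ranks at most $m$ and $n\ge m$, respectively. Suppose $m-o(m)$ singular values of $M$ exceed a fixed $c>0$. Put $\Xi=M'-M$, and let $\Pi_1,\Pi_2$ be orthogonal projections satisfying*

$$\|\Xi\|_F+\|\Pi_1M\|_F+\|M\Pi_2\|_F=o(\sqrt m).$$

*Then $\Pi_1\Xi\Pi_2$ is within $o(\|\Xi\|_F)$ of a matrix of rank at most $n-m+o(m)$.*

*Proof mechanism.* Discarding $o(m)$ singular directions makes $\Xi$ small in operator norm. The Schur complement of the well-conditioned part of $M$ is then linear in $\Xi$, up to a negligible error. Appendix C gives the full argument.

Set $H_i=p_ir_i^\top+r_ip_i^\top$. The certificate of Anonymous (2026) is, in our setting, $\kappa_2^2=\frac14\sum_i\|H_i\|_F^2$. It satisfies

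$$\operatorname{tr}K=2\kappa_2^2+\sum_i(p_i^\top r_i)^2\le3\kappa_2^2. \tag{6}$$

Let $Z_\ell$ be the flattening of $\sum_iv_i\otimes H_i\otimes w_i^{\otimes(\ell-2)}$, with $H_i$ placed in slots $1,3$. Write $s_j$ for singular values in decreasing order.

**Proposition 6 (Private obstruction).** *Under Assumption 1, let $f$ be a ridge sum of width $n\ge m$ with $f-f_+=O(\delta)$. For each fixed even $\ell\ge4$,*

$$\|\mathcal B_\ell(f-g_\varepsilon)\|_F^2\ge\varepsilon^4\gamma_\ell^2\sum_{j>n-m}s_j(Z_\ell)^2-o(\delta^2). \tag{7}$$

*Moreover, $\|Z_\ell\|_{\rm op}=O(1)$ and $\|Z_\ell\|_F^2=4\kappa_2^2+o(m)$. If $WW^\top=I$, the nonzero singular values of $Z_\ell$ are those of $\operatorname{diag}(H_1,\dots,H_m)$.*

### 3.4 Rigidity below the threshold

The rank argument leaves degree two uncontrolled, as it must in view of Proposition 4. When $\delta\to0$, every competitive width-$m$ network must match the merged neurons one by one, and degree two becomes rigid as well.

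**Proposition 7 (Shared obstruction).** *Under Assumption 1, suppose $\delta\to0$. Every ridge sum $f$ of width $m$ with $f-f_+=O(\delta)$ satisfies $\mathcal B_2(f-f_+)=o(\delta)$.*

Propositions 6 and 7 are proved in Appendices C and D.

*Proof of Theorem 1.* Lemma 3 with $\Pi=0$ evaluates $\Delta_\varepsilon$ and gives the first upper bound. Proposition 4 with $\psi=h_0$, together with (4), gives the other two.

For the lower bounds, it suffices to consider competitors at least as accurate as $f_+$. These satisfy $f-f_+=O(\delta)$. If $n-m=o(m)$, the sum in (7) is $4\kappa_2^2+o(m)$. Insert any fixed finite set of degrees into (5), take $m\to\infty$, and then exhaust the even degrees $\ell\ge4$. Since $\sum_{\ell\ge4}\gamma_\ell^2/(\ell-2)!=\nu$, we obtain

$$\|f-g_\varepsilon\|_{\mathcal H}^2\ge\tfrac12\|\mathcal B_2(f-g_\varepsilon)\|_F^2+2\nu\varepsilon^4\kappa_2^2-o(\delta^2). \tag{8}$$

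By (6) and $\mathsf O$, this proves the last two rows.

In the first row, Proposition 7 and the estimate $\mathcal B_2h_1=O(1)$ from (15) give $\mathcal B_2(f-g_\varepsilon)=\varepsilon^2\mathcal B_2h_0+o(\delta)$. Because $h_0$ is a quadratic form on $Y$,

$$\tfrac12\|\mathcal B_2h_0\|_F^2=\mathcal E_{\rm sh}-\|\mathbb Eh_0\|^2.$$

Finally, $\|\mathbb Eh_0\|^2\le\gamma_2^2B^2\sum_i(p_i^\top r_i)^2=o(m)$. ∎

Neither (8) nor the upper bounds used $\mathsf O$. Thus (6) also gives a result for arbitrary overlap between the tasks.

**Corollary 8 (A dimension-free certificate).** *Under Assumption 1 alone, in either of the last two regimes of Table 1,*

$$2\nu\kappa_2^2-o(m)\le\varepsilon^{-4}E_n^2\le3\nu\kappa_2^2+o(m).$$

## 4 THE REPAIR HAS A MULTIPLICATIVE RANK BUDGET

Define $E_{R_W,R_V}$ as the minimum of $\|f_{W',V'}-g_\varepsilon\|_{\mathcal H}$ subject to

$$\operatorname{rank}(W'-W)\le R_W,\qquad \operatorname{rank}(V'-V)\le R_V,\qquad \|w_i'-w_i\|,\|v_i'-v_i\|\le\eta\quad\forall i.$$

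Locality is imposed neuron by neuron, since the task updates themselves can have Frobenius norm of order $\varepsilon\sqrt m$. Let $\lambda_j$ denote eigenvalues in decreasing order.

**Theorem 9 (Rank–error law).** *Suppose Assumption 1 holds and $m\varepsilon^4\to\infty$. Fix $R_W\ge q$ and $R_V\ge0$. There are constants $\eta_0,C>0$ such that, for each fixed $0<\eta\le\eta_0$,*

$$-C\eta m-o(m)\le\varepsilon^{-4}E_{R_W,R_V}^2-\Big[\mathcal E_{\rm pr}+\gamma_2^2\sum_{j>R_V}\lambda_j(VKV^\top)\Big]\le o(m). \tag{9}$$

*Condition $\mathsf O$ is not required.*

For the upper bound, let $\Pi$ project onto the top $R_V$ eigenvectors of $VKV^\top$. Apply Proposition 4(b) to $\psi=\Pi h_0$ and use (4). Appendix E proves the lower bound.

As $\eta\downarrow0$, bounded extra hidden-layer rank therefore has no leading effect. Each unit of readout rank removes one eigenvalue, even though neither task changes the readout.

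**An example with product rank.** Let $\rho=1$ and $V^\top V=I$. Take $P=U_aA_a$ and $R=U_bA_b$ of ranks $r_a,r_b$, with the rows of $A_a,A_b$ jointly orthonormal. Let the rows of $(U_a,U_b)$ run equally often through $\{\pm1\}^{r_a+r_b}$. The entrywise products of a column of $U_a$ with a column of $U_b$ are orthogonal, so $K$ has exactly $r_ar_b$ nonzero eigenvalues, all equal to $m$. Therefore

$$\frac{E_{R_W,R_V}^2}{\|\Delta_\varepsilon\|_{\mathcal H}^2}=1-\frac{3\sqrt3}{8}\min\Big\{1,\frac{R_V}{r_ar_b}\Big\}+O(\eta)+o(1). \tag{10}$$

Here a globally optimal repair, to leading order, has a closed form:

$$W'=W+\varepsilon(P+R),\qquad V'=V(I-\Pi_{\operatorname{range}K}).$$

Indeed, let $a$ be the product of column $s$ of $U_a$ and column $t$ of $U_b$. Estimate (14) and Taylor expansion of $\bar\sigma$ give

$$m^{-1}a^\top\sigma(W'x)=\varepsilon^2\gamma_2(A_ax)_s(A_bx)_t+O(\varepsilon^3+m^{-1/2}).$$

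Summing over $s,t$ shows that the projection subtracts $\varepsilon^2h_0+O(\varepsilon\delta+1)$.

## 5 THE PRIVATE ERROR HAS A LINEAR WIDTH COST

Theorem 1 shows that removing a fixed fraction of an order-$m$ private error requires $\Omega(m)$ new neurons. For orthonormal hidden weights, the whole tradeoff is explicit. This settles, in that setting, the finite-tolerance width question left aside by Anonymous (2026, Section 5).

**Theorem 10 (Width–error law).** *Suppose Assumption 1 and $\mathsf O$ hold, and $WW^\top=I$. Order the diagonal entries of $K$ as $K_{(1)}\ge\dots\ge K_{(m)}$. For $q(q+1)\le s\le2m$, at any relative rate of $m$ and $\varepsilon$,*

$$\varepsilon^{-4}E_{m+s}^2=\nu\sum_{i>s/2}K_{(i)}+o(m). \tag{11}$$

*The lower bound holds for all ridge sums of width $m+s$.*

*Proof.* The possibly nonzero eigenvalues of $H_i$ are $p_i^\top r_i\pm\|p_i\|\|r_i\|$. Their squares are $K_{ii}+O(|p_i^\top r_i|)$, and $\sum_i|p_i^\top r_i|=o(m)$ by $\mathsf O$. The sum in (7) is thus $2\sum_{i>s/2}K_{(i)}+o(m)$. Summing over degrees as in (8) gives the lower bound.

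For the upper bound, choose the $\lfloor(s-q(q+1))/2\rfloor$ neurons with largest $K_{ii}$. Replace each by its three terms in $g_\varepsilon$. The remaining error is the merge error for tasks whose chosen rows are zero. Remove its shared part by Proposition 4(a), and apply Lemma 3. ∎

For the example of Section 4 with $WW^\top=I$, the optimal relative squared error at width $(1+\alpha)m$ tends to $(1-3\sqrt3/8)(1-\alpha/2)$, for $0<\alpha\le2$.

## 6 LIMITATIONS AND CONCLUSION

The results assume Gaussian inputs, a bias-free incoherent base, and bounded task ranks. The constants in the critical window $m\varepsilon^4\asymp1$ at width $m$ are not determined. Without $\mathsf O$, Corollary 8 determines the unrestricted squared error only within a factor $3/2$. Appendix F extends the last two regimes to readout updates of bounded Frobenius norm. All statements concern fidelity to the functional sum. We report no experiments and make no claim about task accuracy.

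In this setting, the small-update and large-width limits do not commute. Below $\varepsilon\asymp m^{-1/4}$, parameter addition is the best same-width merge to leading order. Above it, readout rank removes the shared interaction, while the private interaction can be reduced only by a proportional increase in width.

## A NOTATION AND BASIC ESTIMATES

Constants may depend on $B$, $\rho$, a fixed Hermite degree, and fixed rank budgets. They do not depend on $m,d,k,\varepsilon,\eta$. The singular values of a family of vectors are those of the matrix having these vectors as columns. We use the inequality $\sum_j(s_j(M)-s_j(M'))^2\le\|M-M'\|_F^2$ (Mirsky, 1960), which includes the Eckart–Young bound.

**Activation.** All derivatives of $\sigma$ of positive order are bounded. The second derivative of $t\Phi(t)$ is $\phi-\phi''$, where $\phi=\Phi'$. Convolving with $N(0,\rho^2)$ and differentiating at zero gives

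$$\gamma_{2j}=\frac{(-1)^{j-1}(2j-3)!!\,\rho^{2j}(2j+\rho^2)}{\sqrt{2\pi}\,(1+\rho^2)^{j+1/2}}\ne0,\qquad \gamma_{2j+1}=0\qquad(j\ge1), \tag{12}$$

with $(-1)!!=1$. Parseval's identity for $\sigma''$ then gives $\nu=\sum_{\ell\ge4}\gamma_\ell^2/(\ell-2)!$.

**Linear algebra.** For elements $t_i$ of any Hilbert space and any subspace $X\subseteq\mathbb R^d$,

$$\Big\|\sum_iv_i\otimes t_i\Big\|^2\le B^2\sum_i\|t_i\|^2,\qquad \|W\Pi_X\|_F^2\le B^2\dim X. \tag{13}$$

Suppose $aI\preceq G\preceq bI$, and $G'\succeq0$ has unit diagonal. The Schur product theorem gives $aI\preceq G\circ G'\preceq bI$. Tensoring each member of a family with a unit vector therefore preserves bounds on its singular values. In particular, for $j\ge2$, the families $(w_i^{\otimes j})$ and $(v_i\otimes w_i^{\otimes j})$ have singular values in $[B^{-1/2},B]$.

**Decoupling.** Let $\tilde w_i=\Pi_Y^\perp w_i/\|\Pi_Y^\perp w_i\|$. Since $\|w_i-\tilde w_i\|^2\le2\|\Pi_Yw_i\|^2$,

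$$\|W-\tilde W\|_F=O(1),\qquad \|\tilde W\|_{\rm op}=O(1),\qquad \max_{i\ne j}|\tilde w_i^\top\tilde w_j|\to0.$$

The vector $\tilde Wx$ is independent of $\Pi_Yx$.

**Averaging.** For a set $I$ of $N$ indices, signs $b_i$, and vectors $y_i\in Y$,

$$\frac1N\sum_{i\in I}b_i\sigma((w_i+y_i)^\top x)=\frac1N\sum_{i\in I}b_i\bar\sigma(y_i^\top x)+O(N^{-1/2}). \tag{14}$$

To prove this, replace $w_i$ by $\tilde w_i$, at cost $O(N^{-1/2}\|W-\tilde W\|_F)$. Conditional on $\Pi_Yx$, the resulting average has the displayed mean. Its gradient in $Y^\perp$ has norm $O(N^{-1/2})$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, completes the estimate.

## B PROOF OF THE SPLITTING LEMMA

The mixed difference of neuron $i$ is

$$u_i(x)\int_0^\varepsilon\!\!\int_0^\varepsilon\sigma''((w_i+sp_i+tr_i)^\top x)\,ds\,dt=\varepsilon^2\sigma''(w_i^\top x)u_i(x)+O(\varepsilon^3).$$

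By (13), $\Delta_\varepsilon=\varepsilon^2h+O(\varepsilon\delta)$.

Let $\tilde h_1$ be $h_1$ with $\tilde W$ in place of $W$. Gaussian moment bounds and (13) give $h_1-\tilde h_1=O(1)$. Put $\tilde G=\tilde W\tilde W^\top$. By independence and Hermite orthogonality,

$$\mathbb E[\tilde h_1\tilde h_1^\top]=V(K\circ\Sigma)V^\top,\qquad \Sigma_{ij}=\sum_{\ell\ge4}\frac{\gamma_\ell^2}{(\ell-2)!}\tilde G_{ij}^{\ell-2}.$$

We have $\Sigma_{ii}=\nu$, $|\Sigma_{ij}|\le\nu\tilde G_{ij}^2$, and $K_{ij}=O(1)$. The symmetric matrix $K\circ\Sigma$ thus has bounded absolute row sums, and hence bounded operator norm. This proves $\Pi h_1=O(1)$ for projections of bounded rank.

The diagonal contribution to $\|\tilde h_1\|_{\mathcal H}^2$ is $\nu\operatorname{tr}K$. The off-diagonal contribution is bounded by a constant times

$$\sum_{i\ne j}|v_i^\top v_j|\tilde G_{ij}^2\le\max_{i\ne j}|\tilde G_{ij}|\,\|V^\top V\|_F\|\tilde G\|_F=o(m).$$

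Thus $\|h_1\|_{\mathcal H}^2=\mathcal E_{\rm pr}+o(m)$. The values of $\Pi^\perp h_0$ span a space of dimension at most $q^2$, so $\langle\Pi^\perp h_0,h_1\rangle=O(\sqrt m)$. Equation (4) follows. ∎

**Hermite blocks.** In $\tilde h_1$, derivatives along $Y$ act only on $u_i$, whose Hessian is $H_i$. Derivatives along $Y^\perp$ act only on $\sigma''(\tilde w_i^\top x)$. Take expectations, then replace $\tilde w_i$ by $w_i$ using (13). This gives

$$\mathcal B_2h_1=O(1),\qquad \mathcal B_\ell h=\gamma_\ell Z_\ell+O(1)\quad(\ell=4,6,\dots). \tag{15}$$

## C PROOF OF THE PRIVATE OBSTRUCTION

### C.1 The rank lemma

Choose $\tau\to0$ slowly enough that the three norms in Lemma 5 are $o(\tau\sqrt m)$. By singular-value truncation, any matrix with such a Frobenius norm is a sum of a matrix of rank $o(m)$ and one of operator norm at most $\tau$. In particular, write $\Xi=\Xi_0+\Xi_1$ with

$$\|\Xi_0\|_{\rm op}\le\tau,\qquad \|\Xi_0\|_F\le\|\Xi\|_F,\qquad \operatorname{rank}\Xi_1=o(m).$$

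Let $M_0$ retain the singular values of $M$ exceeding $c$. Let $L,L'$ project onto its column and row spaces. Then $M_0$ has rank $m-o(m)$, and $M_0+\Xi_0$ has rank at most $n+o(m)$.

The block $M_0+L\Xi_0L'$ is invertible between these two spaces, with inverse norm at most $2/c$ for large $m$. Its Schur complement has rank at most $n-m+o(m)$. That complement differs from $L^\perp\Xi_0L'^\perp$ by at most $2\tau\|\Xi\|_F/c$ in Frobenius norm.

Since $L=MM_0^\dagger$, we have $\|\Pi_1L\|_F\le\|\Pi_1M\|_F/c$. Similarly, $\|L'\Pi_2\|_F\le\|M\Pi_2\|_F/c$. Each of these two matrices is therefore a sum of a matrix of rank $o(m)$ and one of operator norm at most $\tau$. Now expand

$$\Pi_1\Xi_0\Pi_2=\Pi_1L^\perp\Xi_0L'^\perp\Pi_2+(\Pi_1L)\Xi_0\Pi_2+\Pi_1L^\perp\Xi_0(L'\Pi_2).$$

Each of the last two terms is within $\tau\|\Xi\|_F$ of a matrix of rank $o(m)$. Adding back $\Pi_1\Xi_1\Pi_2$ proves Lemma 5. ∎

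### C.2 Application to Hermite tensors

Take $M=T_\ell f_+$ and $M'=T_\ell f$, flattened as in Section 3.3. Let $\Pi_1,\Pi_2$ be the row and column projections defining $\mathcal B_\ell$. The base matrix is

$$M_{\rm base}=\gamma_\ell\sum_i(v_i\otimes w_i^{\otimes2})(w_i^{\otimes(\ell-2)})^\top.$$

By Appendix A, it has $m$ singular values at least $|\gamma_\ell|/B$. By (13), both $\Pi_1M_{\rm base}$ and $M_{\rm base}\Pi_2$ are $O(1)$.

Since $f_+-f_{W,V}=O(\varepsilon\sqrt m)$, Parseval gives $M-M_{\rm base}=o(\sqrt m)$. Mirsky's inequality shows that $m-o(m)$ singular values of $M$ exceed $|\gamma_\ell|/(2B)$. Also $M'-M=O(\delta)=o(\sqrt m)$. All hypotheses of Lemma 5 hold.

It follows that $\mathcal B_\ell(f-f_+)$ is within $o(\delta)$ of a matrix of rank at most $n-m+o(m)$. By Lemma 3 and (15),

$$\mathcal B_\ell(f-g_\varepsilon)=\mathcal B_\ell(f-f_+)+\varepsilon^2\gamma_\ell Z_\ell+o(\delta). \tag{16}$$

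Factor $Z_\ell=F_1\operatorname{diag}(H_1,\dots,H_m)F_2^\top$, where $F_1,F_2$ act on $\mathbb R^m\otimes Y$ by

$$F_1(e_i\otimes y)=v_i\otimes y\otimes w_i,\qquad F_2(e_i\otimes y)=y\otimes w_i^{\otimes(\ell-3)}.$$

Both maps have norm at most $B$, and both are isometries when $WW^\top=I$. This proves the operator-norm and singular-value assertions.

Apply Eckart–Young to (16). Discarding an additional $o(m)$ singular values of $Z_\ell$ changes its squared tail by $o(m)$, so (7) follows. Finally,

$$\|Z_\ell\|_F^2=\sum_{i,j}(v_i^\top v_j)\langle H_i,H_j\rangle(w_i^\top w_j)^{\ell-2}=4\kappa_2^2+o(m),$$

by the off-diagonal estimate of Appendix B applied to $W$. This proves Proposition 6. ∎

## D PROOF OF RIGIDITY BELOW THE THRESHOLD

**Lemma 11 (Stable matching).** *Let $a_1,\dots,a_m$ be unit vectors with all $m$ singular values in a fixed interval $[c_0,C_0]$, where $c_0>0$. Let $a_1',\dots,a_m'$ be unit vectors, and put $U=\operatorname{span}\{a_j'a_j'^\top\}$. Suppose*

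$$\sum_i\operatorname{dist}(a_ia_i^\top,U)^2\le t^2.$$

*If $t$ is sufficiently small, then $\sum_i\|a_i'-a_i\|^2=O(t^2)$ after reordering and changing signs. The constants depend only on $c_0,C_0$.*

*Proof.* Apply a linear map of bounded norm and bounded inverse norm that sends the $a_i$ to orthonormal vectors $e_i$, and renormalize the $a_j'$. The hypothesis and conclusion change only by constant factors. We may thus assume $a_i=e_i$.

Let $\mathcal D=\operatorname{span}\{e_ie_i^\top\}$. For $t<1$, projection from $\mathcal D$ to $U$ is injective. Hence $\dim U=m$, its given generators are independent, and

$$\|\Pi_{\mathcal D}^\perp\Pi_U\|_F^2=m-\operatorname{tr}(\Pi_{\mathcal D}\Pi_U)=\|\Pi_U^\perp\Pi_{\mathcal D}\|_F^2\le t^2. \tag{17}$$

Every unit vector $a$ satisfies

$$\operatorname{dist}(aa^\top,\mathcal D)^2=1-\sum_i(e_i^\top a)^4\ge\tfrac12\min_{i,\pm}\|a\pm e_i\|^2. \tag{18}$$

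After a sign change, each $a_j'$ is therefore within $\sqrt2\,t$ of some $e_i$.

Suppose two of them, $a$ and $a'$, are near the same $e_i$. They are distinct by independence. Normalize $a+a'$ and $a-a'$ to obtain orthonormal vectors $b,b'$. The matrix $(bb'^\top+b'b^\top)/\sqrt2$ is proportional to $aa^\top-a'a'^\top$, so it is a unit element of $U$. Since $b=e_i+O(t)$ and $b'\perp b$, its projection onto $\mathcal D$ has squared norm

$$2\sum_l(e_l^\top b)^2(e_l^\top b')^2=O(t^2).$$

For small $t$, this contradicts (17). The matching is a permutation, which we take to be the identity.

Put $\Lambda^2=\sum_i\|a_i'-e_i\|^2$. The matrix $F$ with vectorized columns $a_i'a_i'^\top$ has operator norm at most $1+2\Lambda$. By (17) and (18),

$$\Lambda/\sqrt2\le\|\Pi_{\mathcal D}^\perp F\|_F\le t(1+2\Lambda).$$

Absorbing the last term gives $\Lambda=O(t)$. ∎

**Conditioning of the merged neurons.** We now prove Proposition 7. Put $b_i=p_i+r_i$, let $\bar w_i$ be the normalization of $w_i+\varepsilon b_i$, and set $a_i=\bar w_i^{\otimes2}$. The matrix with columns

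$$(w_i+\varepsilon b_i)^{\otimes2}-w_i^{\otimes2}=\varepsilon(w_i\otimes b_i+b_i\otimes w_i)+\varepsilon^2b_i^{\otimes2}$$

has operator norm $O(\varepsilon+\varepsilon^2\sqrt m)=o(1)$. Here we use $\delta\to0$. The singular values of $(a_i)$ are consequently bounded above and away from zero.

**Matching directions.** Let $\omega_j$ be the competitor's directions, and put $a_j'=\omega_j^{\otimes2}$. Flattening the sixth Hermite tensor gives

$$T_6f_+=\sum_i(\gamma_6+O(\varepsilon))(v_i\otimes a_i)(a_i\otimes a_i)^\top.$$

Its left factor has smallest singular value bounded away from zero. All rows of $T_6f$ lie in $U=\operatorname{span}\{a_j'\otimes a_j'\}$. Multiplying $T_6(f-f_+)=O(\delta)$ on the right by $\Pi_U^\perp$ yields

$$\sum_i\operatorname{dist}(a_i\otimes a_i,U)^2=O(\delta^2).$$

Apply Lemma 11. No sign change of $a_j'$ occurs, since $\langle a_i,a_j'\rangle\ge0$. Thus the matrices $A,A'$ with columns $a_i,a_i'$ satisfy $\|A'-A\|_F=O(\delta)$. Orient $\omega_i$ so that $\omega_i^\top\bar w_i\ge0$. Then $\|\omega_i-\bar w_i\|\le\|a_i'-a_i\|$.

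**The quadratic block.** Write $T_2f_+=\Gamma A^\top$ and $T_2f=\Gamma'A'^\top$, where $\Gamma=V\operatorname{diag}(\gamma_2+O(\varepsilon))$. We have

$$(\Gamma'-\Gamma)A'^\top=T_2(f-f_+)-\Gamma(A'-A)^\top=O(\delta).$$

The smallest singular value of $A'$ is bounded away from zero. Hence $\|\Gamma'-\Gamma\|_F=O(\delta)$ and $\|\Gamma'\|_{\rm op}=O(1)$.

Let $A_Y,A_Y'$ have columns $(\Pi_Y\bar w_i)^{\otimes2}$ and $(\Pi_Y\omega_i)^{\otimes2}$. Assumption 1 and (13) imply

$$\|A_Y\|_F^2=O\Big(\sum_i\|\Pi_Yw_i\|^4+m\varepsilon^4\Big)=o(1),$$

$$\|A_Y'-A_Y\|_F\le\max_i\big(\|\Pi_Y\omega_i\|+\|\Pi_Y\bar w_i\|\big)\,\|A'-A\|_F=o(\delta).$$

Therefore $\mathcal B_2(f-f_+)=\Gamma'(A_Y'-A_Y)^\top+(\Gamma'-\Gamma)A_Y^\top=o(\delta)$. ∎

## E PROOF OF THE RANK LOWER BOUND

Let $f=f_{W',V'}$ be a minimizer. The parameter sum is eventually feasible, so $f-f_+=O(\delta)$. Let $\Pi$ project onto the column space of $V'-V$. Let $X$ be the sum of $Y$ and the row space of $W'-W$. Both $\operatorname{rank}\Pi$ and $\dim X$ are bounded.

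Put $D=W'-W-\varepsilon(P+R)$. Its rows $d_i^\top$ lie in $X$ and have norm $O(\eta+\varepsilon)$. With $J_D=V[\sigma'(Wx)\circ Dx]$, Taylor expansion and (13) give

$$\Pi^\perp(f-f_+)=\Pi^\perp J_D+O((\eta+\varepsilon)\|D\|_F). \tag{19}$$

**The hidden correction is small.** The tensor $T_4J_D$ is the sum over $i$ of $v_i$ tensored with

$$\gamma_4\big(d_i\otimes w_i^{\otimes3}+\dots+w_i^{\otimes3}\otimes d_i\big)+\gamma_6(w_i^\top d_i)w_i^{\otimes4}.$$

Apply $\Pi_X$ in the first input slot. The first term is unchanged. Every other term contains $\Pi_Xw_i$, so their total is $O(1)$ by (13). Moreover,

$$\Big\|\sum_i\Pi^\perp v_i\otimes d_i\otimes w_i^{\otimes3}\Big\|_F^2\ge\frac1B\sum_i\|\Pi^\perp v_i\|^2\|d_i\|^2\ge\frac{\|D\|_F^2}{B}-O(1),$$

because $\|\Pi V\|_F^2\le B^2R_V$. Thus $\|\Pi^\perp J_D\|_{\mathcal H}\ge c\|D\|_F-O(1)$ for some $c>0$. For sufficiently small $\eta_0$, equation (19) implies $\|D\|_F=O(\delta+1)=O(\delta)$.

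**Its linear effect misses the interaction.** The reflection $\mathcal S=I-2\Pi_X$ preserves the input law. It fixes $u$, negates $Dx$, and satisfies $\|W\mathcal S-W\|_F=O(1)$. Hence

$$h(\mathcal Sx)=h(x)+O(1),\qquad J_D(\mathcal Sx)=-J_D(x)+O(1).$$

Both functions have norm $O(\sqrt m)$. Changing variables by $\mathcal S$ gives $\langle J_D,\Pi^\perp h\rangle=O(\sqrt m)$.

Expand the squared norm of $\Pi^\perp(f-g_\varepsilon)=\Pi^\perp(f-f_+)+\Pi^\perp\Delta_\varepsilon$, and discard $\|\Pi^\perp(f-f_+)\|_{\mathcal H}^2$. Equation (19) and Lemma 3 give

$$\|f-g_\varepsilon\|_{\mathcal H}^2\ge\varepsilon^4\|\Pi^\perp h\|_{\mathcal H}^2-O(\delta)-O((\eta+\varepsilon)\delta^2).$$

Since $\Pi^\perp h=h-\Pi h_0+O(1)$, equation (4) and Eckart–Young imply

$$\|\Pi^\perp h\|_{\mathcal H}^2\ge\mathcal E_{\rm pr}+\gamma_2^2\sum_{j>R_V}\lambda_j(VKV^\top)-o(m).$$

Finally, $O(\delta)=o(\delta^2)$ because $\delta\to\infty$. This completes Theorem 9. ∎

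## F RANDOM BASES AND READOUT UPDATES

**Proof of Corollary 2.** Standard concentration for normalized Gaussian vectors gives, with probability tending to one,

$$\|W\|_{\rm op},\|V\|_{\rm op}=O(1),\qquad \max_{i\ne j}|w_i^\top w_j|+\max_i\|\Pi_Yw_i\|=O\big(\sqrt{\log m/d}\big).$$

For the remaining condition, let $\Omega$ have zero diagonal and off-diagonal entries $(w_i^\top w_j)^2-1/d$. Spherical moments give $\mathbb E\Omega_{12}^4=O(d^{-4})$ and

$$\mathbb E[\Omega_{12}\Omega_{23}\mid w_1,w_3]=\frac{2\,\Omega_{13}}{d(d+2)}.$$

In $\mathbb E\operatorname{tr}\Omega^4$, terms with four distinct indices contribute $O(m^4d^{-6})$, and all others contribute $O(m^3d^{-4})$. Thus $\|\Omega\|_{\rm op}\to0$ in probability. Assumption 1 follows from

$$[(w_i^\top w_j)^2]_{ij}=(1-1/d)I+\mathbf 1\mathbf 1^\top/d+\Omega.$$

Next, $\operatorname{tr}(VKV^\top)-\operatorname{tr}K$ has mean zero and variance at most $2\|K\|_F^2/k=O(m)$. It is therefore $o(m)$ in probability. For $\rho=1$, Gaussian integration gives

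$$\gamma_2^2=\frac9{16\pi},\qquad \gamma_2^2+\nu=\mathbb E[(2-\xi^2)^2\phi(\xi)^2]=\frac{\sqrt3}{2\pi}.$$

Their ratio is $3\sqrt3/8$. Every subsequence has a further subsequence along which all these estimates hold almost surely. Applying Theorem 1 there proves (3). ∎

**Tasks that also change the readout.** Suppose the tasks include readout updates $\varepsilon Q,\varepsilon S$ with $\|Q\|_F,\|S\|_F\le B$, and define $g_\varepsilon,f_+$ accordingly. The last two rows of Table 1 remain valid.

Indeed, the additional merge error is

$$\varepsilon^2\{Q[\sigma'(Wx)\circ Rx]+S[\sigma'(Wx)\circ Px]\}+O(\varepsilon\delta)=\varepsilon^2\gamma_1(QR+SP)x+o(\delta),$$

where $\gamma_1=\rho/2$. To obtain the equality, replace $W$ by $\tilde W$. The vector $(\sigma'(\tilde Wx)-\gamma_1)\circ Rx$ has second-moment matrix $\operatorname{Cov}(\sigma'(\tilde Wx))\circ RR^\top$. Its operator norm is bounded by the Poincaré and Schur inequalities, so multiplication by $Q$ gives a function of norm $O(1)$. The $S$ term is treated identically.

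The added linear map is annihilated by every $\mathcal B_\ell$. The new $f_+$ still has $m$ neurons and satisfies $f_+-f_{W,V}=O(\varepsilon\sqrt m)$. Thus Appendix C and (8) apply unchanged.

For the upper bounds, the linear map depends only on $\Pi_Yx$ and has norm $O(\delta)$. The neurons already used in Proposition 4 can also subtract it, since

$$\sigma(\tau t)-\sigma(-\tau t)=\rho\tau t,\qquad \frac{\alpha_{l,1}-\alpha_{l,-1}}{2\gamma_1\tau}=\theta_l^\top x+o(1).$$

This proves the extension. ∎
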